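# Spectral Neural Networks: Global Convergence of Training and Self-Generated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A Spectral Neural Network (SNN) replaces an eigensolver with a multi-layer ReLU network, trained on a loss that is non-convex even as a function of the outputs. Li, Sonthalia and García Trillos showed that this ambient loss has a benign landscape and left the training dynamics open. We prove that full-batch gradient descent converges to a global minimizer in polynomial time, for suitable polynomial widths and every fixed depth of at least four. All layers are trained with one constant step size from a standard Gaussian initialization, and no noise is added. More generally, for every smooth ambient loss the outputs reach an approximate second-order stationary point in polynomial time. The linearized dynamics can need exponential time for the same task. The explanation is that a ReLU network of finite width perturbs itself: its trajectory is close in total variation to that of a noisy gradient method.

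## 1. Introduction

Eigenvectors of similarity matrices underlie spectral clustering, manifold learning and contrastive learning. For large or growing data sets it is attractive to obtain them by training a network [15, 22]. Given points $x_1,\dots,x_n\in\mathbb R^d$ and a positive semi-definite $n\times n$ matrix $\mathcal A_n$, an SNN $f_\theta:\mathbb R^d\to\mathbb R^r$ is trained on

$$\mathcal L(\theta)=\ell(Y_\theta),\qquad \ell(Y)=\|YY^\top-\mathcal A_n\|_{\mathrm F}^2, \tag{1.1}$$

where $Y_\theta$ has rows $f_\theta(x_i)$. Let the columns of $Y^*$ be the top $r$ eigenvectors of $\mathcal A_n$, scaled by the square roots of their eigenvalues. Under an eigengap, the minimizers of $\ell$ are the matrices $Y^*O$ with $O$ orthogonal.

Li, Sonthalia and García Trillos [20] proved that global minimizers of (1.1) over multi-layer ReLU networks approximate graph Laplacian eigenvectors. They also showed that the saddle points of $\ell$ have escape directions. Their experiments suggest that training finds a global minimizer, and they left the analysis as an open problem.

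There are three obstacles. First, escape directions do not make gradient descent fast, since it can spend exponential time near strict saddles [13]. Second, the gradient descent map of a ReLU network is discontinuous, so the usual stable manifold argument [19] does not apply. Third, closeness to a kernel model is not enough, because an arbitrarily small error can decide whether a trajectory leaves a saddle. We address the following questions.

> **Q1** Does unmodified gradient descent on a multi-layer ReLU network minimize (1.1) in polynomial time?
>
> **Q2** Does the answer depend on the particular form of $\ell$?
>
> **Q3** What moves a deterministic algorithm away from the saddle points?

**Contributions.** We consider fully connected networks whose last hidden layer is the widest and is preceded by a narrower one. Our results are as follows.

- Gradient descent converges to an exact global minimizer of (1.1), linearly after polynomially many steps (Theorem 2.1). This covers the proximity graphs of [20] (Corollary 1).
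- For any smooth ambient loss, the outputs reach a $\delta$-second-order stationary point. The number of steps depends on $\delta$ as it does for perturbed gradient descent (Theorem 2.2).
- Corrupting the outputs with fresh Gaussian noise of an explicit size at every step barely changes the law of the trajectory (Theorem 3.1). The kernel model has no such noise, and Theorem 2.2 fails for it (Proposition 3.2).

### 1.1. Related work

**Training of wide networks.** Analyses based on the neural tangent kernel [16, 14, 2] obtain global convergence from convexity or gradient dominance of the ambient loss. For general non-convex losses, Allen-Zhu, Li and Song [2] obtain approximate first-order stationarity for deep ReLU networks. This is the closest earlier result for our model, and it allows convergence to a saddle. The second-order guarantee of [1] uses injected noise.

**Mean-field limits.** The results of [10, 21] concern shallow models and convex ambient losses. For non-convex functionals, Kim and Suzuki [18] confine the initial measures attracted to strict saddles to countably many submanifolds. Their rates near saddles use modified dynamics.

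**Escaping saddle points.** For smooth objectives, gradient descent avoids strict saddles almost surely [19], though possibly very slowly [13]. General polynomial bounds use added perturbations [17] or assumptions on minibatch noise [12]. For shallow ReLU networks, [9] proves asymptotic avoidance of certain saddles.

**Techniques.** We borrow the two-trajectory escape argument of Jin et al. [17] and the stability analysis of activation patterns in [2]. Kinks were used to prove independence of ReLU features in [14], and our Lemma A.2 is a form of local nondeterminism in the sense of Berman [4]. Conditioning on adaptive Gaussian queries is familiar from [5]. Freezing the history of a system is a standard formal step in dynamical mean-field theory [6]. Wide networks with bottlenecks were studied at initialization in [3], and the unequal speeds of layers in the standard parameterization are discussed in [23].

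## 2. Training of multi-layer ReLU networks

Fix a depth $L\ge4$ and let

$$u^0=x,\qquad z^l=W_lu^{l-1}+\mathbf b_l,\qquad u^l=(z^l)_+,\qquad f_\theta(x)=z^L .$$

The hidden layers have widths $m,\dots,m,q,p$, in this order. The initial parameters are independent, with weights $N(0,1/\text{fan-in})$ and biases $N(0,1)$. All of them are trained by

$$\theta_{t+1}=\theta_t-\frac{\alpha}{p}\nabla\mathcal L(\theta_t). \tag{2.1}$$

Derivatives are computed by backpropagation, with the derivative of the ReLU at $0$ set to $0$. We write $Y_t=Y_{\theta_t}$. We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms.

The results hold for suitable constants $C_1,C_*$ that depend only on $L$.

**Assumption 2.1 (Data, step size and widths).** Let $B\ge2$ and $\delta\in(0,1)$. We assume $n,d,r\le B$, $|x_i|\le1$, and $|x_i-x_k|\ge1/B$ for $i\ne k$. Moreover,

$$0<\alpha\le\frac1{C_*B^2},\qquad q\ge\Big(\frac{B\log p}{\alpha\delta}\Big)^{C_*},\qquad q^{C_*}\le\frac pm\le p^{1/100}.$$

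These conditions can be met with $m,q,p$ polynomial in $B/(\alpha\delta)$. Throughout,

$$\lambda=\frac mp,\qquad T=\Big\lceil\frac{B^{C_1}\log^4p}{\alpha\delta^2}\Big\rceil .$$

### 2.1. Global convergence of SNN training

Let $r<n$, and let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the eigenvalues of $\mathcal A_n$.

**Theorem 2.1 (Gradient descent finds the top eigenvectors).** *Suppose that $\sigma_r-\sigma_{r+1}\ge1/B$, that $B\ge C_*(nr(1+\sigma_1))^{10}$, and that Assumption 2.1 holds with $\delta=B^{-6}$. With probability at least $1-1/B$, the iterates (2.1) converge to a global minimizer $\theta_\infty$ of (1.1). Moreover, $Y_{\theta_\infty}=Y^*O$ for an orthogonal matrix $O$, and*

$$|Y_tY_t^\top-Y^*Y^{*\top}|\le\exp\big(-\alpha B^{-C_1}(t-T)\big)\qquad\text{for all }t\ge T.$$

Now consider the setting of [20]. The data are i.i.d. from a smooth positive density on a closed, connected, orientable smooth manifold $\mathcal M$ of dimension $m_0\geq 1$, which we place in the unit ball. The matrix $\mathcal A_n$ is the normalized adjacency matrix of the $\varepsilon$-proximity graph, plus a fixed multiple, larger than one, of the identity.

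**Corollary 1.** *Suppose that the $r$-th and $(r+1)$-th eigenvalues of the weighted Laplace–Beltrami operator differ, and that $\varepsilon$ is small. There are widths and an inverse step size, all polynomial in $n$, for which the following holds with probability at least $1-C/n-Cn\exp(-cn\varepsilon^{m_0+4})$. For every $\epsilon\in(0,1/2)$, we have $|Y_tY_t^\top-Y^*Y^{*\top}|\le\epsilon$ after $\mathrm{poly}(n)\log(1/\epsilon)$ steps. The constants do not depend on $n$ or $\varepsilon$.*

### 2.2. General ambient losses

Theorem 2.1 rests on a result for $\mathcal L(\theta)=\ell(Y_\theta)$ with a general $\ell$.

**Assumption 2.2 (Smoothness).** The function $\ell:\mathbb R^{n\times r}\to[0,\infty)$ is $C^3$. Its first three derivatives have operator norm at most $B$ within distance $1$ of $\{\ell\le B\}$.

We call $Y$ a *$\delta$-second-order stationary point* ($\delta$-SOSP) if $|\nabla\ell(Y)|\le\delta$ and $\nabla^2\ell(Y)\succeq-\sqrt\delta\,I$.

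**Theorem 2.2 (Escape from saddle points without noise).** *Under Assumptions 2.1 and 2.2, the following holds with probability at least $1-q^{-1/4}$. If $\ell(Y_0)\le B$, then $Y_t$ is a $\delta$-SOSP of $\ell$ for some $t\le T$.*

**Remark 2.1.** The factor $\delta^{-2}$ and the fourth power of the logarithm in $T$ are those proved for perturbed gradient descent in [17]. We have not optimized the powers of $B$ or the widths.

## 3. Finite width as a source of noise

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian $n\times r$ matrices. The *perturbed run* has the same initialization as (2.1), but evaluates the loss gradient at corrupted outputs:

$$\tilde Y_t=Y_{\tilde\theta_t}+\nu_t\xi_t,\qquad g_t=\nabla\ell(\tilde Y_t),\qquad \tilde\theta_{t+1}=\tilde\theta_t-\frac\alpha p\,(D_\theta Y_{\tilde\theta_t})^\top g_t. \tag{3.1}$$

Here $\nu_0=0$ and $\nu_t=\lambda^{8/5}|g_{t-1}|^{3/2}$. Setting $\xi=0$ gives back (2.1).

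We *stop* a sequence $(X_t)$ at the first $t$ for which $|\nabla\ell(X_t)|<\lambda^2$, or $\ell(X_t)>B$, or $t=T$. The stopped sequence includes this last term.

**Theorem 3.1 (Self-generated noise).** *Under Assumptions 2.1 and 2.2, the laws of the stopped sequences $(Y_t)$ and $(\tilde Y_t)$ are within total variation distance $4q^{-1/3}$.*

The mechanism is the following. At initialization, the last two layers define a Gaussian random function on the representation space $\mathbb R^q$. The lower layers move each representation at a speed of order $\lambda$, and descent prevents it from returning to an earlier position. Every step therefore evaluates the random function at new points.

Because of the kinks of the ReLU, the value at distance $\rho$ from all earlier queries keeps an uncertainty of order $\rho^{3/2}$. The same kinks make the dynamics non-Lipschitz, but only below the scale $\lambda^2$. The gap between $\lambda^{3/2}$ and $\lambda^2$ leaves room for an escape argument.

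To leading order, the outputs follow the kernel recursion

$$Y_{t+1}=Y_t-\alpha K\nabla\ell(Y_t) \tag{3.2}$$

with a fixed positive definite $n\times n$ matrix $K$ (Lemma B.1). The next result shows that Theorem 2.2 does not hold for this recursion. The example is a trigonometric version of the construction of Du et al. [13].

**Proposition 3.2 (The kernel recursion can be exponentially slow).** *Let $n=1$ and $0<\alpha K\le1/100$. For every $r$ there is a loss satisfying Assumption 2.2 with $B=Cr^3$, all of whose exact second-order stationary points are global minimizers, with the following property. If $\|Y_0\|_\infty\le r/10$, then no iterate of (3.2) with $t<3^{r-1}$ is a $\frac1{100}$-SOSP.*

## 4. Conclusions

For the networks considered here, the benign ambient landscape found in [20] does lead to efficient training. The kernel approximation accounts for the descent, and its finite-width corrections provide the escape from saddles.

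Several questions remain. Our widths are large polynomials, and the proof needs a narrow layer before the last hidden one. It does not cover shallow networks, equal widths, or the behavior of the trained network away from the data. We also do not know whether (3.2) can be exponentially slow for the particular loss (1.1).

## Appendix A. The network at initialization

### A.1. Notation

Constants $c,C>0$ depend only on $L$ and never on $C_*$. The constant $C_1$ is determined in Appendix D by the number $\mu$ in (A.3). The constant $C_*$ is chosen last.

Put $R=B\log p/(\alpha\delta)$, so that $T\le R^C$. We write $X\lesssim X'$ or $X=O(X')$ for $|X|\le q^CX'$. Assumption 2.1 gives

$$R\le q^{1/C_*},\qquad\lambda\le q^{-C_*},\qquad p^{-1}\le\lambda^{100},\qquad m^{-1}\le\lambda^{99}.$$

Thus any fixed positive power of $q$ exceeds $R^C$. Any fixed positive power of $\lambda$ absorbs the factors hidden in $\lesssim$.

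The *backbone* consists of layers $1,\dots,L-2$. Its parameter vector is $\omega$, and we put $h_i(\omega)=q^{-1/2}u^{L-2}(x_i)$. The last two layers form the *head*

$$f(h)=o+p^{-1/2}\sum_{j=1}^p a_j\,(w_j\cdot h+\beta_j)_+,\qquad h\in\mathbb R^q .$$

With this scaling $o,a_j,w_j,\beta_j$ are initially standard Gaussian. Symbols without a time index denote initial values.

### A.2. The backbone

Put $J_i(\omega)=\sqrt{q/m}\,Dh_i(\omega)$ and $\Theta_{ik}=J_i(\omega_0)J_k(\omega_0)^\top\in\mathbb R^{q\times q}$.

**Lemma A.1.** *There is a constant $C_0$ such that, with probability at least $1-1/q$, the following hold for all $i,k$.*

*(a) $|h_i|\le C_0-1$, and $|h_i-h_k|\ge B^{-C}$ if $i\neq k$.*

*(b) $\|J_i(\omega_0)\|\le C$ and $\operatorname{tr}\Theta_{ik}\ge cq$.*

*(c) $\|J_i(\omega)-J_i(\omega_0)\|\le\lambda^2$ whenever $|\omega-\omega_0|\le\sqrt{\lambda/m}$.*

*Proof.* Gaussian concentration gives $\|W_l\|\le C$ for $2\le l\le L-2$, and $|h_i|\le C$. For $l\le L-3$ it gives $|u_i^l|\le C\sqrt m$ and $\|u_i^l\|_\infty\le\log m$.

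Given the previous layer, the pre-activations of a neuron at $x_i$ and $x_k$ form a centered Gaussian pair. The variances are at least $1$ and the correlation is non-negative, so both entries are positive with probability at least $1/4$. Hence, with probability at least $1/8$, both exceed $c$ and they differ by at least $c$ standard deviations of their difference. By Chernoff's bound, this happens for at least $1/16$ of the neurons in each layer. Induction over the layers gives (a), together with

$$u_i^l\cdot u_k^l\ge cm\quad(1\le l\le L-3),\qquad \operatorname{tr}(D_i^{L-2}D_k^{L-2})\ge q/16 . \tag{A.1}$$

Here $D_i^l$ is the diagonal matrix of activation indicators.

Let $G_i^{L-2}=D_i^{L-2}$ and $G_i^l=G_i^{l+1}W_{l+1}D_i^l$. These matrices have norm at most $C$, and

$$J_i[\dot\omega]=m^{-1/2}\sum_{l\le L-2}G_i^l(\dot W_lu_i^{l-1}+\dot{\mathbf b}_l),\qquad \Theta_{ik}=\sum_{l\le L-2}\frac{1+u_i^{l-1}\cdot u_k^{l-1}}m\,G_i^lG_k^{l\top}.$$

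In particular $\|J_i\|\le C$.

Fix $l\le L-3$, write $W=W_{l+1}$, and let $\Pi$ project onto the span of $u_i^l,u_k^l$. The matrices $G_i^{l+1},G_k^{l+1}$ depend on $W$ only through $W\Pi$. Resample $W\Pi$ to obtain a copy $W'$ of $W$ that is independent of these matrices and of $D_i^l,D_k^l$. Then $W=W'+(W-W')\Pi$.

Since $\Pi$ has rank at most two, replacing $W$ by $W'$ changes $\operatorname{tr}(G_i^lG_k^{l\top})$ by at most $C$. The new trace has conditional variance at most $Cq/m$ and conditional mean

$$m^{-1}\operatorname{tr}(D_i^lD_k^l)\operatorname{tr}(G_i^{l+1}G_k^{l+1\,\top}).$$

By Chebyshev's inequality and downward induction, all these traces are at least $-C$. The coefficients in $\Theta_{ik}$ lie in $[0,C]$, and by (A.1) the term $l=L-2$ contributes at least $cq$ to the trace. This proves (b).

The same decomposition with $k=i$ shows that every column of $G_i^{l+1}W$ has norm $\lesssim m^{-1/2}$. For $W'$ this is a Gaussian tail bound. For the rank-one part it follows from $\|u_i^l\|_\infty/|u_i^l|\lesssim m^{-1/2}$.

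We may also assume that at most $Cm^{2/3}$ entries of $z_i^l$ lie in $[-m^{-1/3},m^{-1/3}]$ for $l\le L-3$, and that no entry of $z_i^{L-2}$ lies in $[-\lambda^{1/4},\lambda^{1/4}]$. The events excluded so far have total probability below $1/q$.

If $|\omega-\omega_0|\le\sqrt{\lambda/m}$, forward induction shows that each $z_i^l$ moves by at most $C\sqrt\lambda$ in Euclidean norm. Then $D_i^{L-2}$ does not change, and at most $Cm^{2/3}$ entries of any other $D_i^l$ change. The column bound and downward induction show that each $G_i^l$ changes by $\lesssim m^{-1/6}$. So does $J_i$, which proves (c). ∎

### A.3. The head

Let $\mathcal H=\{h\in\mathbb R^q:|h|\le C_0\}$. Define the value and gradient features

$$\phi(h)=\big((w\cdot h+\beta)_+,\ \mathbf 1_{w\cdot h+\beta>0}\,w\big)\in\mathbb R^{1+q},$$

where $(w,\beta)$ is standard Gaussian. Write $\phi_j$ for the features of $(w_j,\beta_j)$.

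**Lemma A.2.** *Let $\eta_1,\dots,\eta_P\in\mathcal H$ and $\rho\in(0,1]$. Suppose $|\eta_k-\eta_1|\ge\rho$ for $k\ne1$. Then for all $v_k\in\mathbb R^{1+q}$,*

$$\mathbb E\Big(\sum_kv_k\cdot\phi(\eta_k)\Big)^2\ge c\,(\rho/P)^3|v_1|^2 .$$

*Proof.* Write $v_1=(v',v'')\in\mathbb R\times\mathbb R^q$ and $s=\rho/(10P)$. With probability at least $1/2$ over $w$, we have

$$|w\cdot\eta_1|\le4C_0,\qquad |w\cdot v''|\ge|v''|/10,\qquad |w\cdot(\eta_k-\eta_1)|>s\quad(k\neq1).$$

Fix such a $w$ and put $\beta^*=-w\cdot\eta_1$. As a function of $\beta$, the sum is affine on $(\beta^*-s,\beta^*)$ and on $(\beta^*,\beta^*+s)$. At $\beta^*$ its value jumps by $w\cdot v''$ and its slope by $v'$. Its square therefore has integral at least $c\,(s(w\cdot v'')^2+s^3v'^2)$ over these intervals. The density of $\beta$ is at least $c$ there. ∎

Put $\mathbf K(h,h')=p^{-1}\sum_j\phi_j(h)\phi_j(h')^\top$.

**Lemma A.3.** *With probability at least $1-1/q$, we have $|(w_j,\beta_j)|\lesssim1$ for all $j$, and the following hold for all $h,h'\in\mathcal H$ and $s\ge0$.*

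*(a) $\#\{j:|w_j\cdot h+\beta_j|\le s\}\lesssim ps+1$.*

*(b) $\|\mathbf K(h,h')-\mathbb E\,\phi(h)\phi(h')^\top\|\le p^{-1/4}$.*

*Proof.* The first claim is a Gaussian tail bound. Take a $1/p$-net of $\mathcal H$ of log-cardinality $\lesssim1$. Chernoff's bound gives (a) at net points for $s\in\{1/p,2/p,\dots,1\}$. Passing to the nearest net point changes each pre-activation by $\lesssim1/p$, so (a) holds everywhere.

Bernstein's inequality bounds the difference in (b) by $\lesssim p^{-1/2}$ at pairs of net points. Passing to the nearest net points changes both terms by $\lesssim1/p$, using (a) for the first. ∎

Let $\mathcal G_0$ be the event in Lemmas A.1 and A.3. It does not involve $a=(a_j)$.

Suppose that $P\le q$ and that each $\eta_k\in\mathcal H$ has distance at least $\rho_k\in[\lambda^4,1]$ from the other points. Apply Lemma A.2 to each point, average, and use Lemma A.3(b). On $\mathcal G_0$ this gives

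$$cP^{-4}\operatorname{diag}(\rho_k^3I)\preceq\big(\mathbf K(\eta_k,\eta_{k'})\big)_{k,k'}\preceq CP\,I. \tag{A.2}$$

The upper bound uses $\mathbb E(v\cdot\phi(h))^2\le C|v|^2$. In particular, for some $\mu=B^{-C}$,

$$\mu I\preceq\big(\mathbf K(h_i,h_k)\big)_{i,k\le n}\preceq Cn\,I. \tag{A.3}$$

Let $\mathbf k(h,h')$ be the first column of $\mathbf K(h,h')$, and let $K_{ik}$ be the first entry of $\mathbf k(h_i,h_k)$. Then $|\mathbf k|\le C$ and $\mu I\preceq K\preceq CnI$. By Lemma A.3(a), moving the arguments of $\mathbf k$ by $s$ changes it by $\lesssim s+1/p$.

Finally, put $F=f-o$ at initialization. For $\Gamma\in\mathbb R^{n\times r}$ with rows $\Gamma_k$, define

$$M_i\Gamma=q^{-1/2}\sum_k\Theta_{ik}\nabla F(h_k)^\top\Gamma_k\in\mathbb R^q .$$

**Lemma A.4.** *There is an event $\mathcal G\subset\mathcal G_0$ of probability at least $1-q^{-1/3}$ on which $\|a\|_\infty\le\log p$ and the following hold.*

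*(a) On $\mathcal H$, $|\nabla F|\lesssim1$ and $|\nabla F(h)-\nabla F(h')|\lesssim(|h-h'|+1/p)^{1/2}$.*

*(b) $|M_i\Gamma|\ge B^{-C}|\Gamma|$ for all $i$ and $\Gamma$.*

*Proof.* Condition on everything except $a$. By Sauer's lemma there are at most $(p+1)^{q+1}$ activation patterns as $h$ varies. Take a union bound for Gaussian sums over patterns and pairs of patterns. It gives $|\nabla F|\lesssim1$, and $|\nabla F(h)-\nabla F(h')|\lesssim\sqrt{s/p}$ whenever the two patterns differ in $s$ places. By Lemma A.3(a), $s\lesssim p|h-h'|+1$. This proves (a).

By (A.3) and $|\Theta_{ik}|^2\ge(\operatorname{tr}\Theta_{ik})^2/q\ge cq$,

$$\mathbb E|M_i\Gamma|^2\ge\frac\mu q\sum_k|\Theta_{ik}|^2|\Gamma_k|^2\ge c\mu|\Gamma|^2 .$$

The $nr$ columns of $M_i$ are jointly Gaussian, each with covariance at most $(Cn/q)I$. So the entries of $M_i^\top M_i$ have variance at most $Cn^2/q$. Except with probability $B^Cq^{-1/2}$, they are all within $q^{-1/4}$ of their means. This proves (b). ∎

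## Appendix B. Estimates along a trajectory

### B.1. Driven networks

A network is *driven* by matrices $g_0,g_1,\dots$ if $\theta_{t+1}=\theta_t-\frac\alpha p(D_\theta Y_{\theta_t})^\top g_t$. We allow finite or infinite sequences with

$$\sum_t|g_t|\le4BT. \tag{B.1}$$

Let $f_t$ be the head at time $t$. Put $h_{t,i}=h_i(\omega_t)$ and $Z_{t,i}=\nabla f_t(h_{t,i})\in\mathbb R^{r\times q}$. With $\mathbf 1_{tij}$ denoting the activation indicators, the head evolves by

$$\begin{aligned}
a_{t+1,j}&=a_{t,j}-\alpha p^{-1/2}\sum_i(w_{t,j}\cdot h_{t,i}+\beta_{t,j})_+\,g_{t,i},\\
(w_{t+1,j},\beta_{t+1,j})&=(w_{t,j},\beta_{t,j})-\alpha p^{-3/2}\sum_i(a_{t,j}\cdot g_{t,i})\mathbf 1_{tij}\,(qh_{t,i},1),\\
o_{t+1}&=o_t-\alpha p^{-1}\sum_ig_{t,i}.
\end{aligned} \tag{B.2}$$

Assume $\mathcal G_0$ and $\|a\|_\infty\le2\log p$. Let the $h_{s,i}$ with $s<t$ be arbitrary points of $\mathcal H$. Induction in (B.2) gives

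$$|a_{t,j}-a_j|\lesssim p^{-1/2},\qquad |(w_{t,j},\beta_{t,j})-(w_j,\beta_j)|\lesssim p^{-3/2}. \tag{B.3}$$

By Lemma A.3(a), the second displacement changes $\lesssim1$ indicators at any given $h\in\mathcal H$. Hence, uniformly on $\mathcal H$,

$$(f_t,\nabla f_t)(h)=(o,0)+p^{-1/2}\sum_ja_j\phi_j(h)^\top-\alpha\sum_{s<t}\sum_kg_{s,k}\,\mathbf k(h,h_{s,k})^\top+O(p^{-1/2}). \tag{B.4}$$

**Lemma B.1.** *On $\mathcal G$, every driven network satisfies $|h_{t,i}-h_i|\lesssim\lambda$ and $|\theta_{t+1}-\theta_t|\lesssim|g_t|$. Moreover:*

*(a) $Y_{\theta_{t+1}}-Y_{\theta_t}=-\alpha Kg_t+O(\lambda|g_t|)$.*

*(b) $h_{t+1,i}-h_{t,i}=-\alpha\lambda q^{-1/2}(M_ig_t+e_{t,i})$, where $|e_{t,i}|\le q^{-1/3}|g_t|$.*

*(c) For two driving sequences $g,g'$ and $t\le T$,*

$$Y_{\theta'_t}-Y_{\theta_t}=-\alpha K\sum_{s<t}(g'_s-g_s)+O\Big(\lambda\max_{s<t}|g_s'-g_s|+\lambda^2\Big).$$

*Proof.* Suppose that up to time $t$ the backbone parameters lie in the ball of Lemma A.1(c) and the representations lie in $\mathcal H$. By (B.4) and Lemma A.4(a), $|Z_{t,k}|\lesssim1$. The backbone update is

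$$\omega_{t+1}-\omega_t=-\frac\alpha p\sqrt{m/q}\,\sum_kJ_k(\omega_t)^\top Z_{t,k}^\top g_{t,k}=O(\lambda m^{-1/2}|g_t|).$$

By (B.1), $\omega_{t+1}$ is still in the ball. The chain rule for the ReLU is valid almost everywhere along the segment from $\omega_t$ to $\omega_{t+1}$. Integrating along it gives

$$h_{t+1,i}-h_{t,i}=-\frac{\alpha\lambda}q\sum_k\Theta_{ik}Z_{t,k}^\top g_{t,k}+O(\lambda^3|g_t|). \tag{B.5}$$

Thus $|h_{t+1,i}-h_i|\lesssim\lambda$, which closes the induction. The bound on $|\theta_{t+1}-\theta_t|$ follows from the backbone update and (B.2).

(a) The update of $a$ changes the outputs by $-\alpha(K+O(\lambda))g_t$. The updates of $w,\beta,o$ change them by $O(|g_t|/p)$. By (B.4) the head is $O(1)$-Lipschitz on $\mathcal H$, so (B.5) contributes $O(\lambda|g_t|)$.

(b) By (B.4), Lemma A.4(a) and $|\mathbf k|\le C$, we have $|Z_{t,k}-\nabla F(h_k)|\le R^C$. Insert this in (B.5).

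(c) Let $\epsilon=\max_{s<t}|g_s'-g_s|$ and $\zeta=\max_{s\le t,\,i}|h'_{s,i}-h_{s,i}|$. By (B.4) and Lemma A.4(a),

$$|Z'_{s,k}-Z_{s,k}|\lesssim\sqrt\zeta+\epsilon+\lambda .$$

Summing (B.5) gives $\zeta\lesssim\lambda\sqrt\zeta+\lambda\epsilon+\lambda^2$, and therefore $\zeta\lesssim\lambda\epsilon+\lambda^2$. Now subtract the value components of (B.4) for the two networks, and use that $F$ is $O(1)$-Lipschitz. ∎

### B.2. Descent and separation

**Lemma B.2.** *Assume $\mathcal G$, $\ell(Y_0)\le B$, and $\|\xi_t\|_\infty\le\log p$ for $t\le T$. For $t<T$ the run (3.1) satisfies*

$$\begin{gathered}
\tilde Y_{t+1}-\tilde Y_t=-\alpha Kg_t+O(\lambda|g_t|),\qquad |g_{t+1}-g_t|\le\tfrac12|g_t|,\\
\ell(\tilde Y_{t+1})\le\ell(\tilde Y_t)-\tfrac12\alpha\mu|g_t|^2 .
\end{gathered} \tag{B.6}$$

*For $\xi=0$ these bounds persist as long as (B.1) holds. Moreover, for $s<u\le T$ and all $i$,*

$$|h_{u,i}-h_{s,i}|\gtrsim\lambda\sum_{v=s}^{u-1}|g_v| . \tag{B.7}$$

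*Proof.* Inductively $\ell(\tilde Y_t)\le B$, so $|g_t|\le B$ and Lemma B.1 applies. Also $|g_{t-1}|\le2|g_t|$ for $t\geq1$, so both $\nu_t\xi_t$ and $\nu_{t+1}\xi_{t+1}$ are $O(\lambda|g_t|)$. This gives the first relation. The other two follow from Taylor's theorem, because $\alpha B\|K\|\le1/4$ and the step has length less than $1$.

Let $S=\sum_{v=s}^{u-1}|g_v|\le R^C$ and $X=|\tilde Y_u-\tilde Y_s|\le R^CS$. If $X\le1$, then Cauchy–Schwarz and (B.6) give

$$\frac{\alpha\mu S^2}{2T}\le\ell(\tilde Y_s)-\ell(\tilde Y_u)\le|g_s|X+BX^2\le R^CSX .$$

So $X\ge R^{-C}S$, and this also holds when $X>1$. The first relation in (B.6) now gives $|\sum_vg_v|\ge R^{-C}S$. Summing Lemma B.1(b) and using Lemma A.4(b), we obtain

$$|h_{u,i}-h_{s,i}|\ge\alpha\lambda q^{-1/2}(R^{-C}-q^{-1/3})S\gtrsim\lambda S. \qquad∎$$

## Appendix C. Proof of Theorem 3.1

The next lemma bounds the law of an adaptive sequence from below by treating its history as fixed. It requires no continuity with respect to the history.

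**Lemma C.1.** *Let $X$ be a random vector with density $\gamma$. Define $y_s=\Phi_s(y_{<s};X)$ recursively, where $\Phi_s$ is a semi-algebraic function of $X$ and of finitely many Borel functions of $y_{<s}$. For fixed $y=(y_0,\dots,y_t)$, put $\Phi^y=(\Phi_s(y_{<s};\cdot))_{s\le t}$. Let $U^y$ be the open set of points near which $\Phi^y$ is a $C^1$ submersion. Then the law of $(y_0,\dots,y_t)$ dominates the measure with density*

$$y\mapsto\int_{U^y\cap\{\Phi^y=y\}}\frac{\gamma}{\sqrt{\det(D\Phi^yD\Phi^{y\top})}}\,d\mathrm{vol}. \tag{C.1}$$

*Proof.* Semi-algebraicity makes the sets involved Borel. We claim that for every Borel $\psi\ge0$, the expectation of $\psi(X,y)\mathbf 1_{X\in U^y}$ equals the integral over $y$ of (C.1) with $\gamma$ replaced by $\psi\gamma$. The lemma follows by dropping the indicator.

For $t=0$ the claim is the coarea formula [11]. For the inductive step, note that $U^y\subset U^{y_{<t}}$ and that $U^y$ depends only on $y_{<t}$. Apply the claim for $t-1$. In the inner integral $y_{<t}$ is fixed, so $\Phi_t(y_{<t};\cdot)$ is a fixed $C^1$ submersion on the part of the level manifold that lies in $U^y$. Apply the coarea formula to it. By the Schur complement formula, the two Gram determinants multiply to the one in (C.1). ∎

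*Proof of Theorem 3.1.* Condition on all initial parameters except $a$, and assume $\mathcal G_0$.

**Step 1: transcripts.** The *transcript* of a run is the sequence $y_t=(\tilde Y_{t,i},Z_{t,i})_{i\le n}$. The backbone update uses the head only through $g_t$ and $Z_t$. Hence $g_{t-1}$, $\nu_t$ and $h_{t,i}$ are Borel functions of $y_{<t}$, and these functions are the same for the plain and the perturbed run. We use them to define these quantities for an arbitrary sequence $y$.

Put $\rho_0=\lambda^4$ and $\rho_s=\lambda^{1.01}|g_{s-1}|$. Call $t$ *admissible* if

- $\lambda^2\le|g_s|\le B$ for $s<t$, and
- each point $h_{s,i}$ with $s\le t$ lies in $\mathcal H$ and has distance at least $\rho_s$ from all the other such points.

Admissibility of $t$ depends only on $y_{<t}$. The admissible times form an interval containing $0$. We cut the transcript at the last admissible $t\le T$.

**Step 2: a Gaussian reference law.** Fix a cut transcript $y$, of dimension $D\lesssim1$. Let $\Phi^y(a,\xi)$ be the transcript produced by a head that starts from $a$ and is updated and evaluated with the $h_{s,i},g_s,\nu_s$ read from $y$. The actual transcript solves $y=\Phi^y(a,\xi)$ recursively, as in Lemma C.1.

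By (B.4), for $\|a\|_\infty\le2\log p$,

$$\Phi^y(a,\xi)=\bar y+Aa+V\xi+O(p^{-1/2}).$$

Here $Aa$ collects the second term of (B.4), and $\bar y$ collects the first and third. The matrix $V$ inserts the noise $\nu_s\xi_s$, and $V=0$ for the plain run. By (A.2), the covariance $\Sigma=AA^\top$ satisfies

$$\|\Sigma^{-1/2}\|\le\lambda^{-7},\qquad\|\Sigma^{-1/2}V\|\lesssim\max_s\nu_s\rho_s^{-3/2}\le\lambda^{0.085}. \tag{C.2}$$

The blocks of $\bar y$ and $\Sigma$ up to time $s$ depend only on $y_{<s}$. We can therefore draw $y_0,y_1,\dots$ successively from the corresponding Gaussian conditional laws, for as long as the time is admissible. This defines a probability law $\mathbb P_0$ on cut transcripts. Its density at $y$ is the density of $N(\bar y,\Sigma)$ at $y$.

The standardized innovations under $\mathbb P_0$ are standard Gaussian. By Markov's inequality,

$$|\Sigma^{-1/2}(y-\bar y)|\le\lambda^{-0.01} \tag{C.3}$$

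except with $\mathbb P_0$-probability $O(\lambda^{0.02})$.

**Step 3: a lower bound on the density.** Fix $y$ satisfying (C.3). Call neuron $j$ *exceptional* if $|w_j\cdot h_{s,i}+\beta_j|\le1/p$ for some $s,i$. By Lemma A.3(a) there are $\lesssim1$ such neurons. Let $A'$ be $A$ with their columns set to zero, and put $\Sigma'=A'A'^\top=\Sigma+O(1/p)$. Write

$$\Phi^y=\bar y+A'a+V\xi+E(a),\qquad |E|\lesssim p^{-1/2}.$$

The function $E$ is a sum of semi-algebraic functions of the individual $a_j$. The exceptional summands are therefore $C^1$ on open sets of full measure.

For every other neuron, (B.3) shows that the indicators do not depend on $a_j$. The updates (B.2) are then affine in its parameters, and

$$\frac{\partial a_{s,j}}{\partial a_j}=I+O(p^{-2}),\qquad\frac{\partial(w_{s,j},\beta_{s,j})}{\partial a_j}=O(p^{-3/2}).$$

So the derivative of $E$ in the non-exceptional coordinates has norm $\lesssim1/p$.

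Let $Q=A'^\top\Sigma'^{-1/2}$. This is an isometry whose exceptional rows vanish and whose other rows have norm $\lesssim p^{-1/2}\lambda^{-7}$. Write $a=Qz+a^\perp$, where $z\sim N(0,I_D)$ is independent of $a^\perp$. With probability at least $1-1/p$, all entries of $a^\perp$ and $\xi$ are at most $\log p$ in absolute value. Fix such $a^\perp$ and $\xi$.

Put $z_*=\Sigma'^{-1/2}(y-\bar y)$, so that $|z_*|\le2\lambda^{-0.01}$. On the unit ball around $z_*$ we have $\|a\|_\infty<2\log p$. There, by (C.2), the equation $\Phi^y=y$ takes the form

$$z+e(z)=z_*,\qquad|e|\lesssim\lambda^{0.085},\qquad\|\partial_ze\|\le\lambda .$$

By the contraction principle it has a unique solution $z(a^\perp,\xi)$ in this ball, and $|z-z_*|\lesssim\lambda^{0.085}$.

Restrict (C.1) to the graph of this solution. With $\gamma_D$ the standard Gaussian density, the result is

$$(\det\Sigma')^{-1/2}\;\mathbb E_{a^\perp,\xi}\Big[\frac{\gamma_D(z)}{|\det(I+\partial_ze)|};\ \|a^\perp\|_\infty,\|\xi\|_\infty\le\log p\Big].$$

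Here $\gamma_D(z)/\gamma_D(z_*)=1+O(\lambda^{0.075})$, and the determinant is $1+O(\lambda)$. Replacing $\Sigma'$ by $\Sigma$ changes the Gaussian density at $y$ by a factor $1+O(\lambda)$. So (C.1) is at least $1-\lambda^{0.07}$ times the density of $\mathbb P_0$.

**Step 4: conclusion.** By Steps 2 and 3, the cut transcript of either run is within total variation $\lambda^{0.01}$ of $\mathbb P_0$. Removing the conditioning, the two cut transcripts are within $2\lambda^{0.01}+q^{-1/3}$ of each other.

Under the hypotheses of Lemma B.2, the stopping time of Section 3 is admissible. Indeed, points with different indices $i$ are separated by Lemmas A.1(a) and B.1. Points with the same index are separated by (B.7), since $|g_s|\ge|g_{s-1}|/2$. If $\ell(Y_0)>B$, the stopping time is $0$, which is also admissible.

Thus, except with probability $q^{-1/3}+1/p$ for each run, the stopped sequence is one fixed function of the cut transcript. The errors add up to at most $4q^{-1/3}$. ∎

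## Appendix D. Proof of Theorem 2.2

We first analyze the perturbed run. Put

$$\epsilon_1=\lambda^{1/10},\qquad N=\Big\lceil\frac{4\log p}{\alpha\mu\sqrt\delta}\Big\rceil,\qquad\varrho=\frac1{16B\|K\|\alpha N}.$$

Call $t\ge1$ *exposed* if $|g_{t-1}|\ge\epsilon_1$ and $\nabla^2\ell(Y_{\tilde\theta_t})$ has an eigenvalue at most $-\sqrt\delta/2$. This is decided before $\xi_t$ is drawn.

For $t<u\le\min(t+N,T)$, call $(t,u)$ a *trap* if

- $t$ is exposed,
- $|\tilde Y_s-\tilde Y_t|\le\varrho$ for $t\le s\le u$, and
- either $u=t+N$ or $|g_u|<\lambda^2$.

**Lemma D.1.** *The probability that the hypotheses of Lemma B.2 hold and a trap occurs is $O(\lambda^{0.15})$.*

*Proof.* Fix $(t,u)$, the initialization, and all $\xi_s$ with $s\ne t$. Suppose $t$ is exposed. Let

$$S=-K^{1/2}\nabla^2\ell(Y_{\tilde\theta_t})K^{1/2},$$

where $K$ acts by left multiplication. Let $v$ be a unit top eigenvector of $S$, with eigenvalue $\kappa/\alpha$. Then $\alpha\mu\sqrt\delta/2\le\kappa\le1/4$ and $\|I+\alpha S\|=1+\kappa$.

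Suppose two values $\xi_t$ and $\xi_t'=\xi_t+\zeta K^{1/2}v$ both satisfy the hypotheses and produce the trap $(t,u)$. Assume that $\epsilon=\nu_t\zeta\ge\lambda^{1.9}$. We derive a contradiction.

Put $d_s=K^{-1/2}(\tilde Y'_s-\tilde Y_s)$. Then $d_s=0$ for $s<t$, and $d_t=\epsilon v$. For $t\le s\le u$, Assumption 2.2 gives

$$K^{1/2}(g_s'-g_s)=-(S+E_s)d_s,\qquad\alpha\|E_s\|\le\frac1{8N},\qquad\|E_t\|\lesssim\lambda . \tag{D.1}$$

We have $|\nu_s'-\nu_s|\lesssim\lambda|g'_{s-1}-g_{s-1}|$. So Lemma B.1(c) gives, for $s>t$,

$$d_s=\alpha\sum_{j=t}^{s-1}(S+E_j)d_j+e_s,\qquad|e_s|\lesssim\lambda\max_{j<s}|d_j|+\lambda^2 .$$

Equivalently,

$$d_{t+1}=\kappa\epsilon v+\alpha E_td_t+e_{t+1},\qquad d_{s+1}=(I+\alpha S)d_s+\alpha E_sd_s+e_{s+1}-e_s\quad(s>t).$$

Let $b_s=\kappa\epsilon(1+\kappa)^{s-t-1}$. We claim that $|d_s-b_sv|\le b_s/2$ for $t<s\le u$. Note that $\epsilon\lesssim b_s$ and $\lambda^2\lesssim\lambda^{0.1}b_s$. If the claim holds up to time $s$, the error terms in the step that produces $d_{s+1}$ have total norm at most $b_{s+1}/(4N)$. The same is true of the first step. Each error subsequently grows by at most the factor $1+\kappa$ per step, and there are at most $N$ of them. This proves the claim.

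If $u=t+N$, then $b_u\ge\kappa\epsilon p$, which contradicts $|d_u|\lesssim1$. Otherwise $|g_u|,|g_u'|<\lambda^2$. Pairing (D.1) with $v$ and using $\kappa N\ge1$ gives

$$\alpha\,|\langle v,K^{1/2}(g_u'-g_u)\rangle|\ge\Big(\frac\kappa2-\frac3{16N}\Big)b_u\ge\frac{\kappa b_u}4\gtrsim\lambda^{1.9},$$

which is again a contradiction.

Since $\nu_t\ge\lambda^{1.75}$, the trapping values of $\xi_t$ meet each line parallel to $K^{1/2}v$ in a set of diameter $\lesssim\lambda^{0.15}$. Their Gaussian measure is therefore $\lesssim\lambda^{0.15}$. Sum over the at most $T^2$ pairs $(t,u)$. ∎

**Lemma D.2.** *The probability that $\mathcal G_0$ holds, $\ell(Y_0)\le B$, $|g_0|<\epsilon_1$, and $Y_0$ is not a $\delta$-SOSP is $O(\epsilon_1)$.*

*Proof.* Since $\epsilon_1\le\delta$, the Hessian at such a point has an eigenvalue below $-\sqrt\delta$. So some entry satisfies $|\partial_j\partial_k\ell|\ge\sqrt\delta/(nr)$.

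Fix $j,k$ and a line in coordinate direction $j$. Consider two such points on this line at distance at most $\sqrt\delta/(2nrB)$. At both of them $|\partial_k\ell|<\epsilon_1$, so their distance is at most $4nr\epsilon_1/\sqrt\delta$. These points therefore occupy a fraction $O(\epsilon_1)$ of every interval of length $\sqrt\delta/(2nrB)$.

Given all initial parameters except $a$, the matrix $Y_0$ is Gaussian with covariance at least $\mu I$. Its conditional law on the line is Gaussian with variance at least $\mu$. Summing over intervals and over $j,k$ proves the lemma. ∎

*Proof of Theorem 2.2.* Assume the hypotheses of Lemma B.2, and exclude the events of Lemmas D.1 and D.2. Suppose that the stopped sequence $(\tilde Y_t)$ contains no $\delta$-SOSP. Then $|g_0|\ge\epsilon_1$. Also, up to the stopping time, every $t\geq1$ with $|g_t|\le\delta$ and $|g_{t-1}|\ge\epsilon_1$ is exposed.

Consider a maximal interval of times, up to the stopping time, on which $|g_s|<\epsilon_1$. Its first element $t$ is exposed, and $|g_t|\ge\epsilon_1/2$. During the interval the outputs move by $O(\epsilon_1)<\varrho$. Since there is no trap, the interval has at most $N$ elements and $|g_s|\ge\lambda^2$ throughout.

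Two conclusions follow. The sequence is stopped only at $T$. And every $u\geq1$ with $|g_u|\le\delta$ lies in $[t,t+N]$ for some exposed $t$.

After an exposed time $t\le T-N$, the outputs move by more than $\varrho$ within $N$ steps. By (B.6) and Cauchy–Schwarz, the loss then drops by at least

$$\frac{\alpha\mu}{2N}\Big(\frac{\varrho}{2\alpha\|K\|}\Big)^2\ge\frac{B^{-C}}{(\alpha N)^3}.$$

The total drop is at most $B$. Selecting disjoint windows greedily, we find that at most $B^C\alpha^3N^4$ times have $|g_t|\le\delta$. By (B.6), at most $1+2B/(\alpha\mu\delta^2)$ times have $|g_t|>\delta$. Hence

$$T\le\frac{B^C\log^4p}{\alpha\delta^2},$$

where $C$ depends only on the constants in (A.3). Choosing $C_1>C$ gives a contradiction.

So, except with probability $2q^{-1/3}$, either $\ell(\tilde Y_0)>B$ or the stopped sequence $(\tilde Y_t)$ contains a $\delta$-SOSP. This event is determined by the stopped sequence. By Theorem 3.1, it holds for $(Y_t)$ except with probability $6q^{-1/3}\le q^{-1/4}$. ∎

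## Appendix E. Proofs of Theorem 2.1 and Corollary 1

Let $\ell$ be the loss in (1.1). Write

$$A=\mathcal A_n,\qquad A_r=Y^*Y^{*\top},\qquad\chi=\sigma_r-\sigma_{r+1},\qquad\mathcal E(Y)=\ell(Y)-\ell(Y^*).$$

The next lemma is a version of the landscape results of [20] that also covers rank-deficient $Y$.

**Lemma E.1.** *(a) $\mathcal E(Y)\ge(\chi/\sigma_r)\,|YY^\top-A_r|^2$ for every $Y$.*

*(b) Suppose $|\nabla\ell(Y)|\le\chi\sqrt{\sigma_r}/8$. Suppose also that either $\nabla^2\ell(Y)\succeq-\chi I$ or $|YY^\top-A_r|\le\chi/2$. Then $\mathcal E(Y)\le4|\nabla\ell(Y)|^2/\chi$.*

*Proof.* Put $X=YY^\top$.

(a) The case $\sigma_{r+1}=0$ is immediate. Otherwise, by the Eckart–Young theorem [8], $A_r$ is a best rank-$r$ approximation of $A_r+(\sigma_r/\sigma_{r+1})(A-A_r)$. This gives

$$2\langle X-A_r,A-A_r\rangle\le(\sigma_{r+1}/\sigma_r)|X-A_r|^2 .$$

Now use $\mathcal E(Y)=|X-A_r|^2-2\langle X-A_r,A-A_r\rangle$.

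(b) Let $Y=UDV^\top$ be a thin SVD, and let $s$ be the smallest diagonal entry of $D^2$. Put $\Pi=I-UU^\top$ and $s'=\|\Pi A\Pi\|$. We first show

$$s\ge\sigma_r/4,\qquad s'\le s+\chi/4 . \tag{E.1}$$

If $|X-A_r|\le\chi/2$, then $s\ge\sigma_r-\chi/2$ and $s'\le\sigma_{r+1}+\chi/2$, which gives (E.1). In the other case, let $v$ be the right singular vector belonging to $s$, and let $u$ be the left one. For a unit vector $b$,

$$-\chi/4\le\tfrac14\nabla^2\ell(Y)[bv^\top,bv^\top]=s\big(1+(u\cdot b)^2\big)+b^\top(X-A)b .$$

Taking $b$ orthogonal to the columns of $U$ gives the second bound in (E.1). General $b$ gives $A\preceq X+(2s+\chi/4)I$. Hence $\sigma_r\le3s+\chi/4$, which gives the first bound.

Since $\nabla\ell(Y)=4(UD^2-AU)DV^\top$, we have

$$\epsilon:=|AU-UD^2|\le\frac{|\nabla\ell(Y)|}{2\sqrt{\sigma_r}}\le\frac\chi{16}.$$

The matrix $\hat A=X+\Pi A\Pi$ satisfies $|\hat A-A|\le2\epsilon$, so its $r$-th eigengap is at least $3\chi/4$. If $s'\ge s$, that gap would be at most $s'-s\le\chi/4$. So $s'<s$, and $X$ is a best rank-$r$ approximation of $\hat A$. Therefore

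$$\mathcal E(Y)\le2\langle X-A_r,\hat A-A\rangle\le4\epsilon\,|X-A_r|\le4\epsilon\sqrt{\sigma_r\mathcal E(Y)/\chi},$$

where the last step is (a). This proves (b). ∎

*Proof of Theorem 2.1.* Within distance $1$ of $\{\ell\le B\}$ we have $\|Y\|\le CB^{1/4}$ and $|YY^\top-A|\le CB^{1/2}$. The first three derivatives of $\ell$ are at most $CB^{3/4}\le B$ there, so Assumption 2.2 holds.

On $\mathcal G_0$, the entries of $Y_0$ are conditionally centered Gaussian with variance at most $C$. Except with probability $1/(2B)$, they are all at most $B^{1/10}$ in absolute value, and then $\ell(Y_0)\le B$. By Theorem 2.2, with probability at least $1-1/B$, the event $\mathcal G$ holds and some $Y_{t_*}$ with $t_*\le T$ is a $\delta$-SOSP. Lemma E.1(b) gives

$$\mathcal E(Y_{t_*})\le4\delta^2/\chi\le B^{-4}/16 .$$

On the set $\{\mathcal E\le B^{-4}/16\}$ we have $|\nabla\ell|^2\ge\chi\mathcal E/4$. This follows from Lemma E.1 when $|\nabla\ell|\le\chi\sqrt{\sigma_r}/8$, and it is immediate otherwise.

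Write $\mathcal E_t=\mathcal E(Y_t)$. For $t\ge t_*$, as long as (B.1) holds, (B.6) yields

$$\mathcal E_{t+1}\le\Big(1-\frac{\alpha\mu\chi}8\Big)\mathcal E_t,\qquad|g_t|\le\frac{8}{\alpha\mu\sqrt\chi}\big(\sqrt{\mathcal E_t}-\sqrt{\mathcal E_{t+1}}\big).$$

The second bound telescopes to at most $16\delta/(\alpha\mu\chi)\le T$. Each new term $|g_t|$ is at most $B$, so by induction (B.1) is never violated.

Hence $\sum_t|g_t|<\infty$, and $\theta_t$ converges by Lemma B.1. The first bound and Lemma E.1(a) give the stated rate, after enlarging $C_1$ if necessary. The limit satisfies $YY^\top=A_r$, so $Y=Y^*O$. ∎

*Proof of Corollary 1.* We use the eigenvalue estimate in [20, Appendix E.1], which is adapted from [7]. With probability at least $1-Cn\exp(-cn\varepsilon^{m_0+4})$, it gives

$$\sigma_r-\sigma_{r+1}=c_0(\sigma^{\mathcal M}_{r+1}-\sigma^{\mathcal M}_r)\,\varepsilon^2$$

up to an error of at most $C\varepsilon^3$. Here $c_0>0$ depends on the graph weights, and $\sigma_j^{\mathcal M}$ are the Laplace–Beltrami eigenvalues in increasing order. So the gap is at least $c\varepsilon^2$. We may assume $\varepsilon\ge1/n$, since otherwise the probability bound is vacuous.

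The density is bounded, so all data points are $n^{-3}$-separated with probability at least $1-C/n$. Also $\sigma_1\le C$. Apply Theorem 2.1 with $B=Cn^{10}$ and $\alpha=1/(C_*B^2)$. ∎

## Appendix F. Proof of Proposition 3.2

Put $z=Y/r\in\mathbb R^r$ and $s_k=\sin^2z_k$, with $s_0=1$ and $s_{r+1}=0$. Define $\ell(Y)=r^2\ell_0(z)$, where

$$\ell_0(z)=\sum_{k=1}^r(1-s_k)+4\sum_{k=1}^{r-1}(1-s_k)s_{k+1}.$$

Assumption 2.2 holds with $B=Cr^3$. With $c_k=1-4(1-s_{k-1})+4s_{k+1}$, we have

$$\partial_k\ell_0=-c_k\sin2z_k,\qquad\partial_k^2\ell_0=-2c_k\cos2z_k .$$

At a $\frac1{100}$-SOSP, suppose $s_{k-1}\ge7/8$. Then $c_k\ge1/2$, so $|\sin2z_k|\le0.02$ and $\cos2z_k\le0.1$. This forces $s_k\ge0.99$. By induction, $s_k\ge0.99$ for all $k$. At an exact second-order stationary point the same argument gives $s_k=1$ for all $k$, so $\ell=0$.

With $\eta=\alpha K$, the recursion (3.2) becomes $z_k\leftarrow z_k+\eta c_k\sin2z_k$. Let $t_k$ be the first time at which $\max_{l\ge k}|z_l|>1/10$. Then $1\le t_1\le t_2\le\cdots$.

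Fix $l\ge k\ge2$. Before time $t_{k-1}$ we have $c_l\le-2.92$, so each step multiplies $|z_l|$ by at most $e^{-5\eta}$. Before time $t_k$ we have $c_l\le1.04$, so each step multiplies it by at most $e^{2.5\eta}$. Hence $t_k\ge3t_{k-1}$, and so $t_r\ge3^{r-1}$. Before time $t_r$ we have $s_r\le0.01$, so no iterate is a $\frac1{100}$-SOSP. ∎
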